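# Dimension Free Convergence of Nonlinear Filters Built From State Process Approximations: Phase Transitions Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete time filter obtained by substituting an approximation for the hidden process of a conditionally Gaussian system. We determine when its estimate of the underlying signal is accurate uniformly in both the time horizon and the dimension of the observations. The hidden process is arbitrary: no Markov, mixing, stationarity or locality assumption is made. If the approximation has root mean square error $\varepsilon$ per coordinate, then the approximate filter performs, up to $O(\varepsilon)$, as well as the optimal filter would with the noise level raised by $\varepsilon$. All constants are absolute. For any family of systems, the worst case excess error converges, as $\varepsilon\to0$, exactly to the jump of the Minimum Mean Squared Error (MMSE) at the operating noise level. Uniform convergence therefore holds if and only if there is no such phase transition. Averaged over the noise level, the root mean square distance between the two filters is always $O(\sqrt\varepsilon)$, and this order cannot be improved, even for a white Gaussian signal.

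**Keywords.** Approximate Nonlinear Filtering, High Dimensional Systems, Mismatched Estimation, Wasserstein Distance, Phase Transitions.

## I. Introduction

A nonlinear filter estimates a hidden process from past and present noisy measurements. The optimal filter can rarely be evaluated. A standard remedy is to feed the true measurements to the exact filter of a simpler process, such as a quantized version of the state.

Building on an idea of Kushner [2], Kalogerias and Petropulu [1] justified this procedure for an arbitrary bounded state observed in conditionally Gaussian noise. If the approximations converge in probability, then the filters converge over any fixed horizon $T$, uniformly on an event whose probability approaches one exponentially fast in the observation dimension $N$. They concluded that the dynamics of the state play no role, and that a large $N$ has a stabilizing effect (see also [3]).

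Their error bound, however, grows at least exponentially with $NT$. It does not tell us whether a fixed resolution per coordinate remains adequate for a large system running for a long time. This is not a small perturbation problem, since the true and approximate observation laws typically become mutually singular as $NT$ grows.

In this paper, we answer that question. Let $\mathsf M(\sigma)$ be the MMSE of filtering the signal underlying the measurements, per coordinate and time step, at noise level $\sigma$. Let $\mathsf E$ be the mean squared distance between the approximate and optimal filters, normalized in the same way. For an approximation of accuracy $\varepsilon$, we prove that
$$
\mathsf E\le \mathsf M(\sigma+\varepsilon)-\mathsf M(\sigma)+3\varepsilon(\sigma+\varepsilon)
$$
for every process, every $N$ and every $T$ (Theorem 1). Conversely, any jump of $\mathsf M$ is converted in full into filtering error by an arbitrarily small perturbation of the signal (Theorem 3). Dimension can therefore destabilize an approximate filter. But $\mathsf M$ is monotone, so this happens only at exceptional noise levels, and we find the sharp rate on average over $\sigma$ (Theorem 4). We also show that the curve $\mathsf M$ depends on the signal with Hölder exponent exactly $2/3$ (Theorem 2).

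As motivation, consider the channel tracking application of [1]. There, $N$ is the number of sensors, and the signal is the vector of channel gains, made up of path loss and shadowing. Our results say that, at most receiver noise levels, the model accuracy needed to track these gains depends neither on the size of the network nor on how long it operates.

Time uniform approximation results for nonlinear filters generally rely on ergodicity or contraction of a Markov state [4]–[6]. Results that are also uniform in dimension additionally use weak spatial interactions [7], [8]. For a single observation, errors of posterior means have been bounded through the Hellinger distance between the observation laws [14], [15], which is not small in our regime. Wasserstein continuity is known for the MMSE in fixed dimension [16], and for the entropy per coordinate of a noisy signal in any dimension [17].

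The closest earlier work is Verdú's formula [9], an extension of the I-MMSE relation [10], which expresses a relative entropy as an integral of mismatched estimation errors over noise levels. In continuous time, the relative entropy gives the filtering error itself [11] (see also [12]), and there is no obstruction. In discrete time, it only controls an integral over *noisier* versions of the latest measurement. A related gap between continuous and discrete time appears in the study of filter stability in infinite dimension [13]. Our key lemma bridges the gap: for any prior, however wrong, additional noise can improve the Bayes estimator only by a controlled amount.

Several of our tools are borrowed. Convexity of log-partition functions is standard in high dimensional inference [18]. Side information of low rate is removed by perturbing a channel parameter in [19]. Our examples use known properties of good codes [20], [21] and of the random energy model [22].

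Section II describes the model. Section III states the results, with two examples. Section IV contains the proofs, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ the all-ones vector, $\varphi_s$ the density of $\mathcal N(0,s^2\mathbf I_N)$, $D(\cdot\|\cdot)$ the relative entropy and $I(\cdot\,;\cdot)$ the mutual information. For a random array $V=(V_1,\dots,V_T)$ with $V_t\in\mathbb R^N$, we write
$$
\|V\|_{\rm av}^2\triangleq\frac1{NT}\sum_{t=1}^T\mathbb E\|V_t\|^2 .
$$

## II. System Model & Technical Preliminaries

### A. Hidden Model: Definitions & Assumptions

As in [1], an arbitrary state process $X_t\in\mathbb R^M$ is observed through
$$
\mathbf y_t=\underbrace{\boldsymbol\mu_t(X_t)+\sqrt{\boldsymbol\Sigma_t(X_t)}\,\zeta_t}_{\triangleq\,U_t}+\sigma W_t\in\mathbb R^N,\qquad t=1,\dots,T. \tag{1}
$$
Here $\sigma>0$, and $\zeta_t,W_t$ are standard Gaussian white noises, independent of each other and of the state. The matrices $\boldsymbol\Sigma_t$ may be singular. We call $U$ the *signal*. If $\boldsymbol\mu_t(x)=x$ and $\boldsymbol\Sigma_t=0$, the signal is the state, so its law can be arbitrary. Replacing $X$ by an approximation $X^{\mathtt A}$, also independent of the noises, gives a signal $U^{\mathtt A}$.

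**Assumption 1 (Square Integrability).** All signals have finite second moments and are independent of $W$.

**Definition 1.** A signal $U^{\mathtt A}$ is an *$\varepsilon$-approximation* of $U$ if the two can be coupled so that $\|U-U^{\mathtt A}\|_{\rm av}\le\varepsilon$.

For instance, suppose that
$$
\|\boldsymbol\mu_t(x)-\boldsymbol\mu_t(x')\|^2+\big\|\sqrt{\boldsymbol\Sigma_t(x)}-\sqrt{\boldsymbol\Sigma_t(x')}\big\|_F^2\le K_0^2\,\frac NM\,\|x-x'\|^2 .
$$
Then uniformly quantizing a state in $[-1,1]^M$, with $\mathtt A$ cells per coordinate, gives a $(K_0/\mathtt A)$-approximation.

### B. Optimal & Approximate Filters

Let $P$ and $Q$ be the laws of $U$ and $U^{\mathtt A}$, and let $\mathscr Y_t$ be generated by $\mathbf y_1,\dots,\mathbf y_t$. The approximate filtering operator of [1], applied to the signal, is
$$
\mathcal E^{\mathtt A}(U_t|\mathscr Y_t)\triangleq\frac{\int u_t\prod_{i\le t}\varphi_\sigma(\mathbf y_i-u_i)\,Q(\mathrm du)}{\int\prod_{i\le t}\varphi_\sigma(\mathbf y_i-u_i)\,Q(\mathrm du)} . \tag{2}
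$$
With $Q=P$, this is $\mathbb E\{U_t|\mathscr Y_t\}$. The state estimate $\mathcal E^{\mathtt A}(X_t|\mathscr Y_t)$ is defined in the same way from the joint law of $(X^{\mathtt A},U^{\mathtt A})$. Integrating out $\zeta$ recovers the change of measure formula of [1].

For a probability measure $q$ on $\mathbb R^N$, define the Bayes estimator
$$
m_q^s(y)\triangleq\frac{\int z\,\varphi_s(y-z)\,q(\mathrm dz)}{(q*\varphi_s)(y)} .
$$
Let $p_t$ and $q_t$ be the predictive laws of the signal at time $t$. They are computed by Bayes' formula from $P$ and $Q$, respectively, at the true data $\mathbf y_1,\dots,\mathbf y_{t-1}$. Both have finite second moments for all data, because the likelihood is bounded and positive. The optimal and approximate filters are $m^\sigma_{p_t}(\mathbf y_t)$ and $m^\sigma_{q_t}(\mathbf y_t)$.

## III. Problem Formulation & Main Results

Define
$$
\mathsf M_U(\sigma)\triangleq\frac1{NT}\sum_{t}\mathbb E\big\|U_t-\mathbb E\{U_t|\mathscr Y_t\}\big\|^2,\qquad
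\mathsf E(\sigma)\triangleq\frac1{NT}\sum_{t}\mathbb E\big\|\mathcal E^{\mathtt A}(U_t|\mathscr Y_t)-\mathbb E\{U_t|\mathscr Y_t\}\big\|^2 .
$$
By orthogonality, the approximate filter has mean squared error $\mathsf M_U(\sigma)+\mathsf E(\sigma)$. The function $\mathsf M_U$ is nondecreasing, since noise can always be added to the data. Using $\mathbf y_t$ as an estimator shows that $\mathsf M_U(\sigma)\le\sigma^2$.

Let $\mathsf E_U^*(\varepsilon,\sigma)$ be the supremum of $\mathsf E(\sigma)$ over all $\varepsilon$-approximations of $U$. We want to know when this quantity is small regardless of $N$ and $T$.

**Theorem 1 (Dimension Free Error Bound).** *For every signal $U$, every $\varepsilon>0$ and all $\tau>\sigma>0$,*
$$
\sqrt{\mathsf M_U(\sigma)+\mathsf E_U^*(\varepsilon,\sigma)}\le\sqrt{\mathsf M_U(\tau)+\frac{\tau^2\varepsilon^2}{\tau^2-\sigma^2}}+\frac{\tau-\sigma}2 . \tag{3}
$$
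*In particular,*
$$
\mathsf E_U^*(\varepsilon,\sigma)\le\mathsf M_U(\sigma+\varepsilon)-\mathsf M_U(\sigma)+3\varepsilon(\sigma+\varepsilon). \tag{4}
$$

These bounds involve the MMSE of the true system. The next result lets us replace it by the MMSE of the approximation, which is available to the designer.

**Theorem 2 (Continuity of the MMSE Curve).** *If $V$ is an $\varepsilon$-approximation of $U$, then, for all $\tau>\sigma>0$,*
$$
\mathsf M_U(\sigma)\le\Big(\sqrt{\mathsf M_V(\tau)}+\varepsilon\Big)^2+\frac{\tau^2\varepsilon^2}{(\tau-\sigma)^2}. \tag{5}
$$

Take $\tau=\sigma+\varepsilon^{2/3}$, and then exchange $U$ and $V$. On bounded ranges of $\sigma$, the two curves agree up to horizontal and vertical shifts of order $\varepsilon^{2/3}$. Example 2 shows that this exponent is optimal.

Now let $\mathcal F$ be any family of signals, whose dimensions and horizons may differ. Its *jump* at $\sigma$ is
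$$
\mathsf J_{\mathcal F}(\sigma)\triangleq\lim_{\tau\downarrow\sigma}\ \sup_{U\in\mathcal F}\big[\mathsf M_U(\tau)-\mathsf M_U(\sigma)\big].
$$
We say that $\mathcal F$ has a *phase transition* at $\sigma$ if $\mathsf J_{\mathcal F}(\sigma)>0$.

For a causal estimator $f$, let $\mathrm{mse}(f,V)$ be its mean squared error per coordinate and time step, when the signal is $V$ and the noise level is $\sigma$. Let $\mathsf R_U(\varepsilon,f)$ be the supremum of $\mathrm{mse}(f,V)$ over all $\varepsilon$-approximations $V$ of $U$. Finally, let $f_U$ denote the filter (2) built from the law of $U$.

**Theorem 3 (Exact Condition for Uniform Convergence).** *For every family $\mathcal F$ and every $\sigma>0$,*
$$
\lim_{\varepsilon\downarrow0}\ \sup_{U\in\mathcal F}\mathsf E_U^*(\varepsilon,\sigma)=\mathsf J_{\mathcal F}(\sigma). \tag{6}
$$
*Thus the approximate filters converge uniformly over $\mathcal F$ if and only if $\mathcal F$ has no phase transition at $\sigma$. The limit is the same if the only approximations allowed are $U+w$, where $w$ is deterministic with all entries in $[-\varepsilon,\varepsilon]$. Moreover,*
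$$
\lim_{\varepsilon\downarrow0}\sup_{U\in\mathcal F}\mathsf R_U(\varepsilon,f_U)=\lim_{\varepsilon\downarrow0}\sup_{U\in\mathcal F}\inf_f\mathsf R_U(\varepsilon,f)=\lim_{\tau\downarrow\sigma}\sup_{U\in\mathcal F}\mathsf M_U(\tau). \tag{7}
$$

Identity (7) concerns robust design over a Wasserstein ball, as studied for linear systems in [25]. In the limit of small radius, no causal estimator has a better worst case error than the plain substitution (2), even at a phase transition.

Phase transitions are exceptional. Consider a sequence of signals $U^{(k)}$ whose MMSE curves converge pointwise to some $\mathsf M_\infty$. By Helly's theorem, every sequence has such a subsequence. Then (4) gives
$$
\limsup_{k\to\infty}\mathsf E^*_{U^{(k)}}(\varepsilon,\sigma)\le\mathsf M_\infty(\sigma+\varepsilon)-\mathsf M_\infty(\sigma)+3\varepsilon(\sigma+\varepsilon).
$$
Since $\mathsf M_\infty$ is monotone, the right side tends to zero for all but countably many $\sigma$, and it is $O(\varepsilon)$ for almost every $\sigma$. The next theorem gives a nonasymptotic version and shows that the rate is sharp.

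**Theorem 4 (Sharp Rate).** *For every signal $U$ and all $\varepsilon,S>0$,*
$$
\int_0^S\mathsf E_U^*(\varepsilon,\sigma)\,\mathrm d\sigma\le\tfrac52\,\varepsilon\,(S+\varepsilon)^2. \tag{8}
$$
*Conversely, there is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1]$, there exist $N$, $T$ and a single $\varepsilon$-approximation of the signal with independent $\mathcal N(0,1)$ entries, such that*
$$
\int_1^2\mathsf E(\sigma)\,\mathrm d\sigma\ge c\,\varepsilon. \tag{9}
$$

For $T=1$, Lemmata 2 and 3 below bound the integral in (9) by $4\varepsilon^2$. The slower rate is therefore caused by the sequential nature of the problem.

We now return to the state. Suppose that $X_t=(X_t^1,\dots,X_t^G)$, where every $X_t^g$ and its approximation lie in a fixed compact set $\mathcal Z$. Suppose that each component has its own sensor,
$$
\mathbf y_t^g=\boldsymbol\mu(X_t^g)+\sqrt{\boldsymbol\Sigma(X_t^g)}\,\zeta_t^g+\sigma W_t^g\in\mathbb R^{k},
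$$
with $\boldsymbol\mu$ and $\boldsymbol\Sigma$ continuous. The dependence across components and across time remains arbitrary. Call the sensor *identifiable* if $\pi\mapsto\int\mathcal N(\boldsymbol\mu(x),\boldsymbol\Sigma(x))\,\pi(\mathrm dx)$ is injective on probability measures on $\mathcal Z$.

**Corollary 1 (State Estimates).** *Let the sensor be identifiable, and let $\sigma$ range over a compact subset of $(0,\infty)$. For every $\delta>0$ there is a constant $K_\delta$, independent of $G$, $T$, $\sigma$ and both processes, such that*
$$
\frac1{GT}\sum_t\mathbb E\big\|\mathcal E^{\mathtt A}(X_t|\mathscr Y_t)-\mathbb E\{X_t|\mathscr Y_t\}\big\|^2\le\delta+K_\delta\,\mathsf E(\sigma).
$$

*Proof.* See the Appendix. ∎

Two examples illustrate the two sides of Theorem 3.

**Example 1 (No Phase Transition).** Suppose that the law of $U$ is log-concave, as it is for every Gaussian process. By the Brascamp–Lieb inequality [23], the conditional covariance $\mathbf C$ of $(U_1,\dots,U_t)$ given $\mathscr Y_t$ satisfies $\mathbf C\preceq\sigma^2\mathbf I$. The identity $\frac{\mathrm d}{\mathrm d\sigma}\mathbb E\,\mathbf C=2\sigma^{-3}\mathbb E\,\mathbf C^2$ [24] then shows that $\mathsf M_U(\sigma)/\sigma^2$ is nonincreasing. Hence (4) gives $\mathsf E_U^*(\varepsilon,\sigma)\le5\varepsilon(\sigma+\varepsilon)$ at every noise level.

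**Example 2 (Failure of Marginal Quantization).** Fix $\sigma,a>0$. Let $\mathsf m(s)$ be the MMSE of a scalar uniform on $\{\pm a\}$ at noise level $s$. The corresponding binary input channel has capacity $\int_\sigma^\infty\mathsf m(s)s^{-3}\mathrm ds$ at level $\sigma$ [10]. Choose codes in $\{\pm a\}^N$ whose rates approach this capacity and whose error probabilities vanish. Let $T=1$, let $U$ be a uniformly chosen codeword, and write $\mathsf M_N$ for its MMSE.

We recall why $\mathsf M_N$ jumps [20], [21]. Reliable decoding gives $\mathsf M_N(\sigma)\to0$. Fano's inequality and the I-MMSE relation give
$$
\int_\sigma^\infty\big(\mathsf m(s)-\mathsf M_N(s)\big)s^{-3}\,\mathrm ds\to0 .
$$
Coordinatewise estimation gives $\mathsf M_N\le\mathsf m$. By monotonicity, $\mathsf M_N(s)\to\mathsf m(s)$ for every $s>\sigma$. The jump of this family is thus $\mathsf m(\sigma)>0$.

Now quantize $[-1,1]$ with $\mathtt A\ge2$ cells, and take $a=1-1/\mathtt A$, so that $\pm a$ are cell centers. Theorem 3 provides a code and a vector $w$, with entries smaller than $1/\mathtt A$ in absolute value, such that approximating $U$ by $U+w$ gives $\mathsf E\ge\mathsf m(\sigma)/2$. By translation, the same error results from approximating $X=U-w$ by $U$. But $U$ is exactly the marginal quantization of $X$ considered in [1]. So the worst case error of that scheme is bounded away from zero at all resolutions.

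The same codes show that Theorem 2 is sharp. Take $a=\sigma=1$, and place the code on a small fraction $h$ of the coordinates, with zeros elsewhere. Call this signal $V$, and let $U=(1-h)V$, so that $\varepsilon=h^{3/2}$. As $N\to\infty$, we have $\mathsf M_V(1)\to0$, whereas $\mathsf M_U(1-h/2)$ tends to a limit of order $h=\varepsilon^{2/3}$.

*Remark 1.* Theorem 1 holds even though the approximate *predictor* need not converge. Let $T=2$ and $U=(0,0)$. Let $U^{\mathtt A}$ equal $(\delta\mathbf 1,0)$, $(0,\mathbf 1)$ and $(0,0)$ with probabilities $1-\delta-\delta^2$, $\delta$ and $\delta^2$. For large $N$, the first measurement eliminates the first path. The predicted value of $U_2$ is then close to $\mathbf 1/(1+\delta)$, however small $\delta$ is. ∎

## IV. Proofs of Theorems 1–4

### A. Two Elementary Lemmata

**Lemma 1.** *For every probability measure $q$ on $\mathbb R^N$,*
$$
\|m_q^s(y)-y\|^2\le-2s^2\log\int e^{-\|y-z\|^2/2s^2}q(\mathrm dz)\le\int\|y-z\|^2q(\mathrm dz).
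$$

*Proof.* The posterior mean of $e^{\|y-z\|^2/2s^2}$ is the reciprocal of the integral inside the logarithm. Jensen's inequality under the posterior gives the first bound (compare [14]). Jensen's inequality under $q$ gives the second. ∎

Let $P_{\mathbf y}$ and $Q_{\mathbf y}$ be the laws of $U+\sigma W$ and $U^{\mathtt A}+\sigma W$, and set
$$
\mathsf D\triangleq\frac1{NT}D(P_{\mathbf y}\|Q_{\mathbf y}).
$$
The following bound is standard.

**Lemma 2.** *For an $\varepsilon$-approximation, $\mathsf D\le\varepsilon^2/2\sigma^2$.*

*Proof.* Conditionally on $(U,U^{\mathtt A})$, the two laws are Gaussian, with relative entropy $\sum_t\|U_t-U_t^{\mathtt A}\|^2/2\sigma^2$. Average, using the joint convexity of relative entropy. ∎

### B. Preliminary Results

Fix a point $u\in\mathbb R^N$ and a probability measure $q$ with finite second moment. With $W\sim\mathcal N(0,\mathbf I_N)$, define the pointwise risk
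$$
L(s)\triangleq\mathbb E\|m_q^s(u+sW)-u\|^2 .
$$
The next lemma is due to Verdú [9]. We include the proof because the key lemma continues the same computation.

**Lemma 3 (Mismatched Estimation Formula).** *We have*
$$
D\big(\mathcal N(u,\sigma^2\mathbf I_N)\,\|\,q*\varphi_\sigma\big)=\int_\sigma^\infty L(s)\,s^{-3}\,\mathrm ds. \tag{10}
$$
*Consequently, if $V\sim p$ has finite second moment and is independent of $W$,*
$$
D(p*\varphi_\sigma\|q*\varphi_\sigma)=\int_\sigma^\infty\mathbb E\big\|m_q^s(V+sW)-m_p^s(V+sW)\big\|^2s^{-3}\,\mathrm ds. \tag{11}
$$

*Proof.* By translation, assume that $u=0$. First let $q$ have compact support, so that we may differentiate under all expectations. Put $r=1/s$ and
$$
\Phi(r)\triangleq\mathbb E\log\int\exp\Big(rW^{\mathsf T}z-\frac{r^2}2\|z\|^2\Big)q(\mathrm dz)=-D(\varphi_s\|q*\varphi_s).
$$
Let $\langle\cdot\rangle$ denote expectation under the probability measure obtained by normalizing the integrand. Then $\langle z\rangle=m_q^s(sW)$. Set
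$$
\Lambda(r)\triangleq\mathbb E\|\langle z\rangle\|^2=L(1/r),\qquad v(r)\triangleq\mathbb E\langle\|z\|^2\rangle-\Lambda(r).
$$
Gaussian integration by parts gives
$$
\mathbb E\,W^{\mathsf T}\langle z\rangle=r\,v(r). \tag{12}
$$
Therefore
$$
\Phi'(r)=\mathbb E\big\langle W^{\mathsf T}z-r\|z\|^2\big\rangle=-r\Lambda(r), \tag{13}
$$
and $\Phi(1/\tau)-\Phi(1/\sigma)=\int_\sigma^\tau L(s)s^{-3}\mathrm ds$ for $\tau>\sigma$.

For general $q$, condition it on increasing balls. The conditioned measures have bounded second moments. By Lemma 1 and dominated convergence, $\Phi$, $L$ and the last integral all converge to their counterparts for $q$. As in Lemma 2, $0\le-\Phi(1/\tau)\le\int\|z\|^2\mathrm dq/2\tau^2$. Letting $\tau\to\infty$ proves (10).

Finally, average (10) over $u\sim p$, and subtract the same identity with $p$ in place of $q$. Both averages are finite. Orthogonality of the conditional mean gives (11). ∎

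We now vary the noise in the latest measurement only. With the predictors $p_t,q_t$ still computed from data at level $\sigma$, define
$$
\alpha(s)\triangleq\frac1{NT}\sum_t\mathbb E\|m^s_{q_t}(U_t+sW_t)-U_t\|^2,
$$
and define $\beta(s)$ in the same way with $p_t$ in place of $q_t$. Note that $\alpha(\sigma)=\mathsf M_U(\sigma)+\mathsf E(\sigma)$.

**Lemma 4.** *For any two signal laws $P$ and $Q$, we have $\alpha\ge\beta$ and*
$$
\int_\sigma^\infty\big(\alpha(s)-\beta(s)\big)s^{-3}\,\mathrm ds=\mathsf D. \tag{14}
$$
*Moreover, $\mathsf M_U(\sigma)\le\beta(s)\le\mathsf M_U(\tau)$ whenever $\sigma\le s\le\tau$.*

*Proof.* The chain rule for relative entropy gives
$$
NT\,\mathsf D=\sum_t\mathbb E\,D(p_t*\varphi_\sigma\|q_t*\varphi_\sigma).
$$
Given $\mathscr Y_{t-1}$, the vector $U_t$ has law $p_t$ and is independent of $W_t$. By conditional orthogonality, $\alpha(s)-\beta(s)$ is the average squared distance between the two estimators. Hence (11) and Tonelli's theorem give (14).

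The number $\beta(s)$ is the MMSE when the past is observed at level $\sigma$ and the present at level $s$. Adding independent noise to any measurement cannot decrease an MMSE, which gives the last claim. ∎

### C. The Key Lemma

The risk of a mismatched estimator can decrease when the noise increases. We show that it cannot do so abruptly.

**Lemma 5 (Almost Monotonicity of the Mismatched Risk).** *For every $u\in\mathbb R^N$, every $q$ with finite second moment, and all $s\ge\sigma>0$,*
$$
\sqrt{L(\sigma)/N}\le\sqrt{L(s)/N}+\frac{s-\sigma}2 . \tag{15}
$$

*Proof.* As in Lemma 3, it suffices to treat $u=0$ and compactly supported $q$. Let $H\triangleq W^{\mathsf T}z-r\|z\|^2$. Differentiating $\Phi'=\mathbb E\langle H\rangle$ gives
$$
\Phi''(r)=\mathbb E\big[\langle H^2\rangle-\langle H\rangle^2\big]-\mathbb E\langle\|z\|^2\rangle\ge-\Lambda(r)-v(r).
$$
On the other hand, (13) gives $\Phi''(r)=-\Lambda(r)-r\Lambda'(r)$. Therefore $r\Lambda'(r)\le v(r)$. By (12) and the Cauchy–Schwarz inequality, $r\,v(r)\le\sqrt{N\Lambda(r)}$. Together,
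$$
\Lambda'(r)\le r^{-2}\sqrt{N\Lambda(r)} .
$$
For every $\delta>0$, the derivative of $\sqrt{\Lambda+\delta}$ is thus at most $\sqrt N/2r^2$. Integrate from $1/s$ to $1/\sigma$, and let $\delta\downarrow0$. ∎

### D. Finishing the Proofs of Theorems 1 & 2

*Proof of Theorem 1.* Fix an $\varepsilon$-approximation. Since
$$
\int_\sigma^\tau s^{-3}\,\mathrm ds=\frac{\tau^2-\sigma^2}{2\sigma^2\tau^2},
$$
Lemmata 2 and 4 provide an $s\in[\sigma,\tau]$ with
$$
\alpha(s)\le\mathsf M_U(\tau)+\frac{2\sigma^2\tau^2}{\tau^2-\sigma^2}\,\mathsf D\le\mathsf M_U(\tau)+\frac{\tau^2\varepsilon^2}{\tau^2-\sigma^2}.
$$
The noise $W_t$ is independent of $(U_t,\mathscr Y_{t-1})$. We may therefore apply Lemma 5 conditionally on these variables, with $u=U_t$ and $q=q_t$. Minkowski's inequality, over the conditioning variables and a uniformly chosen $t$, yields
$$
\sqrt{\alpha(\sigma)}\le\sqrt{\alpha(s)}+\frac{\tau-\sigma}2 .
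$$
This proves (3).

For (4), take $\tau=\sigma+\varepsilon$. Then $\varepsilon\le\tau$ and $\tau^2\varepsilon^2/(\tau^2-\sigma^2)\le\tau\varepsilon$. Squaring (3) and using $\mathsf M_U(\tau)\le\tau^2$ gives
$$
\mathsf E_U^*(\varepsilon,\sigma)\le\mathsf M_U(\tau)-\mathsf M_U(\sigma)+\big(1+\sqrt2+\tfrac14\big)\tau\varepsilon .\qquad\blacksquare
$$

*Remark 2.* The coupling was used only through Lemma 2. Theorem 1 thus applies to any model $Q$, with $\varepsilon^2$ replaced by $2\sigma^2\mathsf D$, where $\mathsf D$ is its excess logarithmic loss per scalar measurement. ∎

*Proof of Theorem 2.* Couple the signals so that $\Delta\triangleq V-U$ satisfies $\|\Delta\|_{\rm av}\le\varepsilon$. Put $h\triangleq(\tau^2-\sigma^2)/2$ and $\tau_1^2\triangleq\sigma^2+h$. Introduce the side information
$$
Z\triangleq\Delta+\sqrt h\,W',
$$
where $W'$ is an independent standard Gaussian array. Let $\mathsf M^Z(s)$ be the filtering MMSE of $U$ at level $s$ when all of $Z$ is also known.

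From $Z$ and the data at level $\tau_1$, one can causally form $V_t+\tau_1W_t+\sqrt h\,W_t'$. This is an observation of $V$ at level $\tau$. Using the resulting filter of $V$ as an estimate of $U$ gives
$$
\sqrt{\mathsf M^Z(\tau_1)}\le\sqrt{\mathsf M_V(\tau)}+\varepsilon. \tag{16}
$$

It remains to remove $Z$. Apply Lemma 4 with the conditional law of $U$ given $Z$ as the true law, and with the unconditional law $P$ as the approximation. Average over $Z$, and denote the averaged quantities by $\bar\alpha$, $\bar\beta$ and $\bar{\mathsf D}$.

The function $\bar\alpha$ is the function $\beta$ of the original system. Hence $\bar\alpha(s)\ge\mathsf M_U(\sigma)$ and $\bar\beta(s)\le\mathsf M^Z(\tau_1)$ for $s\in[\sigma,\tau_1]$. By data processing and the capacity bound for the Gaussian channel,
$$
\bar{\mathsf D}=\frac{I(\mathbf y_1,\dots,\mathbf y_T;Z)}{NT}\le\frac{I(\Delta;Z)}{NT}\le\frac{\varepsilon^2}{2h}.
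$$
Restricting (14) to $[\sigma,\tau_1]$ therefore gives
$$
\mathsf M_U(\sigma)-\mathsf M^Z(\tau_1)\le\frac{\sigma^2\tau_1^2\varepsilon^2}{h^2}\le\frac{\tau^2\varepsilon^2}{(\tau-\sigma)^2},
$$
because $h\ge\sigma(\tau-\sigma)$. Combining this with (16) proves (5). ∎

### E. Proof of Theorem 3

The lower bounds rest on the fact that an unknown small translation of the signal is as harmful as additional noise.

**Lemma 6.** *Fix $\sigma,\varepsilon>0$. There is a function $\omega$, depending only on $\sigma$ and $\varepsilon$, with $\omega(\delta)\to0$ as $\delta\downarrow0$, such that the following holds. For every signal $U$, every causal estimator $f$ and every $\delta\in(0,\sigma)$, some deterministic array $w$ with entries in $[-\varepsilon,\varepsilon]$ satisfies*
$$
\mathrm{mse}(f,U+w)\ge\mathsf M_U\big(\sqrt{\sigma^2+\delta^2/2}\big)-\omega(\delta).
$$

*Proof.* Let $\Gamma$ be an independent standard Gaussian array. Obtain $B$ by clipping each entry of $\delta\Gamma$ to $[-\varepsilon,\varepsilon]$. For a standard Gaussian scalar $g$ and $k\ge0$, we have $\mathbb E(|g|-k)_+^2\le e^{-k^2/2}$. Hence
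$$
\|B-\delta\Gamma\|_{\rm av}\le\iota\triangleq\delta e^{-\varepsilon^2/4\delta^2}.
$$
Put $\sigma_\pm^2\triangleq\sigma^2\pm\delta^2/2$. Observing $U+\delta\Gamma$ at level $\sigma_-$ amounts to observing $U$ at level $\sigma_+$. Therefore
$$
\sqrt{\mathsf M_U(\sigma_+)}\le\sqrt{\mathsf M_{U+\delta\Gamma}(\sigma_-)}+\delta .
$$
Since $\sigma-\sigma_-\ge\delta^2/4\sigma$, Theorem 2 gives
$$
\sqrt{\mathsf M_{U+\delta\Gamma}(\sigma_-)}\le\sqrt{\mathsf M_{U+B}(\sigma)}+\iota\,(1+4\sigma^2/\delta^2).
$$
Let $\eta\triangleq\delta+\iota(1+4\sigma^2/\delta^2)$, which tends to zero with $\delta$. The last two displays and $\mathsf M_{U+B}(\sigma)\le\sigma^2$ yield
$$
\mathsf M_{U+B}(\sigma)\ge\mathsf M_U(\sigma_+)-\omega(\delta),\qquad\omega(\delta)\triangleq2\sigma\eta+\eta^2 .
$$
Finally, the average of $\mathrm{mse}(f,U+w)$ over the law of $B$ equals $\mathrm{mse}(f,U+B)$, which is at least $\mathsf M_{U+B}(\sigma)$. Some value $w$ of $B$ therefore satisfies the claim. ∎

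*Proof of Theorem 3.* Fix $\tau>\sigma$. Squaring (3) and using $\mathsf M_U(\tau)\le\tau^2$ gives
$$
\lim_{\varepsilon\downarrow0}\sup_{\mathcal F}\mathsf E^*_U(\varepsilon,\sigma)\le\sup_{\mathcal F}\big[\mathsf M_U(\tau)-\mathsf M_U(\sigma)\big]+\tau(\tau-\sigma)+\frac{(\tau-\sigma)^2}4 .
$$
Letting $\tau\downarrow\sigma$ proves the upper bound in (6).

For the lower bound, fix $\varepsilon$ and apply Lemma 6 with $f=f_U$. By translation,
$$
\mathrm{mse}(f_U,U+w)=\mathrm{mse}(f_{U-w},U)=\mathsf M_U(\sigma)+\mathsf E(\sigma),
$$
where $\mathsf E$ refers to the approximation $U-w$. Take the supremum over $\mathcal F$, and let $\delta\downarrow0$. For every $\varepsilon>0$, translations alone then produce a worst case error of at least $\mathsf J_{\mathcal F}(\sigma)$.

Lemma 6 applies to every $f$, so it also shows that the middle term of (7) is at least the last. The first term is clearly at least the middle one. To close the chain, let $V$ be an $\varepsilon$-approximation of $U$, and put $\tau'=(\sigma+\tau)/2$. Apply (3) at levels $\sigma<\tau'$, with $V$ as the true signal and $U$ as its approximation. Then bound $\mathsf M_V(\tau')$ by (5) at levels $\tau'<\tau$. This gives
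$$
\lim_{\varepsilon\downarrow0}\sup_{\mathcal F}\sqrt{\mathsf R_U(\varepsilon,f_U)}\le\sup_{\mathcal F}\sqrt{\mathsf M_U(\tau)}+\frac{\tau-\sigma}4 .
$$
Let $\tau\downarrow\sigma$. ∎

### F. Proof of Theorem 4

By Fatou's lemma, $\mathsf E$ is lower semicontinuous in $\sigma$. So is its supremum $\mathsf E_U^*$, which is therefore measurable. Integrating (4),
$$
\int_0^S\mathsf E_U^*(\varepsilon,\sigma)\,\mathrm d\sigma\le\int_S^{S+\varepsilon}\mathsf M_U(\sigma)\,\mathrm d\sigma+\tfrac32\varepsilon(S+\varepsilon)^2\le\tfrac52\varepsilon(S+\varepsilon)^2 .
$$
This is (8).

For (9), we first construct a one step prior whose estimation error is much larger than its logarithmic loss. Let $p=\mathcal N(0,\mathbf I_N)$ and $Y_s\sim p*\varphi_s$. We say that a sequence of priors $q$ has *loss* $\ell(s)$ if, as $N\to\infty$,
$$
\frac1N\log\frac{(p*\varphi_s)(Y_s)}{(q*\varphi_s)(Y_s)}\to\ell(s)\quad\text{in probability}. \tag{17}
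$$

**Lemma 7 (A Random Code Slightly Below Capacity).** *Let $s_*\in(1,3]$. Let $\kappa$ be uniform on $n=\lceil(1+s_*^{-2})^{N/2}\rceil$ independent uniform points of the sphere of radius $\sqrt N$, chosen independently of the data. There are absolute constants $c_0,C_0>0$ such that, for $\sigma\in[1,s_*)$, the prior $\kappa$ has a loss $\ell(\sigma)\in[0,C_0(s_*-\sigma)^2]$, while*
$$
\liminf_{N\to\infty}\frac1N\mathbb E\|m_\kappa^\sigma(Y_\sigma)-m_p^\sigma(Y_\sigma)\|^2\ge c_0(s_*-\sigma).
$$
*The expectation includes the choice of the code.*

*Proof.* Let $0<s<s_*$, and put
$$
\rho(s)\triangleq(1+s^2)^{-1/2},\qquad\rho_*\triangleq\rho(s_*),\qquad\theta(s)\triangleq\frac{\sqrt{1+s^2}}{s^2},\qquad\psi_s(\rho)\triangleq\theta(s)\rho+\tfrac12\log(1-\rho^2).
$$
Given $Y_s$, the cosines $\rho_i$ of its angles with the codewords are independent, with density proportional to $(1-\rho^2)^{(N-3)/2}$. The number of cosines in a nondegenerate interval is therefore binomial. Its mean has exponential rate equal to the maximum of $\frac12\log\frac{1-\rho^2}{1-\rho_*^2}$ over that interval.

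By Markov's inequality, with probability tending to one the count does not exceed this rate, and it is zero if the rate is negative. By Chebyshev's inequality, the count attains the rate if the rate is positive. Applying this to ever finer finite partitions of $[-1,1]$ gives the random energy model limit [22],
$$
\frac1N\log\frac1n\sum_ie^{N\theta(s)\rho_i}\to\max_{|\rho|\le\rho_*}\psi_s(\rho)=\psi_s(\rho_*).
$$
The last equality holds because $\psi_s$ is concave, with its maximum at $\rho(s)>\rho_*$.

Since $\|Y_s\|^2/N\to1+s^2$, substitution into the two densities shows that (17) holds with
$$
\ell(s)=\psi_s(\rho(s))-\psi_s(\rho_*).
$$
Thus $\ell(s_*)=0$ and $\ell'(s)=\theta'(s)(\rho(s)-\rho_*)$. The functions $-\theta'$ and $-\rho'$ are continuous and positive on $[1,3]$. For suitable absolute constants, it follows that
$$
0\le\ell(\sigma)\le C_0(s_*-\sigma)^2,\qquad-\ell'(\sigma)\ge c_0(s_*-\sigma).
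$$

Write $e_N(s)\triangleq N^{-1}\mathbb E\|m_\kappa^s(Y_s)-m_p^s(Y_s)\|^2$. The left side of (17) is bounded in absolute value by a constant multiple of $1+\|Y_s\|^2/N$, so it also converges in mean. By (11), for $0<h<1/2$,
$$
\int_{\sigma-h}^\sigma e_N(s)s^{-3}\,\mathrm ds\to\ell(\sigma-h)-\ell(\sigma). \tag{18}
$$
The normalized risk of $m_\kappa^s$ equals $e_N(s)+s^2/(1+s^2)$ and is at most $4$. Lemma 5 and Minkowski's inequality therefore give $e_N(s)\le e_N(\sigma)+Ch$ on $[\sigma-h,\sigma]$, with $C$ absolute. Insert this into (18), divide by $h$, and let $h\downarrow0$. We obtain $\liminf_Ne_N(\sigma)\ge-\sigma^3\ell'(\sigma)\ge c_0(s_*-\sigma)$. ∎

*Proof of (9).* Let the $U_t$ be independent with law $p$. We construct a mixture $Q$ that uses the first measurement to select a code suited to the noise level. It then makes the filter use that code at all sufficiently late times.

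*Step 1: Parameters.* Put $x=x(\sigma)\triangleq1/(2+2\sigma^2)$, which lies in $[1/10,1/4]$ for $\sigma\in[1,2]$. The prior $\nu_b\triangleq\mathcal N(\sqrt b\,\mathbf 1,\mathbf I_N)$ has loss $bx$. Set
$$
b_0\triangleq\varepsilon^2/4,\qquad\lambda\triangleq\varepsilon^2/100,\qquad\eta\triangleq c_1\varepsilon,
$$
where the absolute constant $c_1\le1/4$ is so small that $9C_0\eta^2\le\lambda/2$. Note that $b_0x\ge5\lambda/2$.

For $0\le i\le\lceil1/\eta\rceil$, let $\sigma_i\triangleq1+i\eta$ and $x_i\triangleq x(\sigma_i)$. Let $\kappa_i$ be the code of Lemma 7 with $s_*=\sigma_i+2\eta$.

Given $\sigma\in[1,2]$, let $j$ minimize $|x-x_j|$. Then $|\sigma-\sigma_j|\le\eta$. By Lemma 7, the loss of $\kappa_j$ is at most $\lambda/2$, and its limiting excess error is at least $c_0\eta$. Choose $K$ so large that the set
$$
\mathcal G\triangleq\big\{\sigma\in[1,2]:\ K(x-x_i)^2\ge K(x-x_j)^2+\lambda\ \text{ for all }i\ne j\big\}
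$$
has Lebesgue measure at least $1/2$. This is possible because $j$ is unique for all but finitely many $\sigma$. Finally, let $t_0\triangleq\lceil K/\lambda\rceil+2$ and $T\triangleq2t_0$. None of these parameters depends on $N$.

*Step 2: The approximation.* Let $Q$ be the normalized mixture of $Q_0\triangleq\nu_{b_0}^{\otimes T}$, with weight $1$, and of the laws
$$
Q_{i,k}\triangleq\nu_{K(1-2x_i)}\otimes p^{\otimes(k-2)}\otimes\kappa_i\otimes\nu_{b_0}^{\otimes(T-k)},\qquad 2\le k\le T,
$$
with weights $e^{-N(Kx_i^2+k\lambda)}$.

The component $Q_0$ is the law of $U$ translated by $\varepsilon/2$ in each entry. The other components have vanishing total weight and bounded second moments per coordinate. Hence, for large $N$ and for every realization of the codes, $Q$ is the law of an $\varepsilon$-approximation.

*Step 3: The dominant component.* Fix $\sigma\in\mathcal G$ and $t_0<t\le T$. Define the *score* of a component as $-1/N$ times the logarithm of its weight multiplied by its likelihood ratio against the true model up to time $t$. The factor $e^{-NKx_i^2}$ and the first measurement together contribute, in the limit,
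$$
h_i\triangleq Kx_i^2+K(1-2x_i)x=K(x-x_i)^2+Kx(1-x)\le K .
$$
Every code contributes at least $-o(1)$ in probability, by Markov's inequality for its likelihood ratio. Up to terms vanishing in probability, the scores satisfy the following bounds.

- The score of $Q_{j,t}$ is at most $h_j+t\lambda+\lambda/2$.
- For $i\neq j$, the score of $Q_{i,t}$ is at least $h_i+t\lambda\ge h_j+(t+1)\lambda$.
- For $k>t$, the score of $Q_{i,k}$ is $h_i+k\lambda\ge h_j+(t+1)\lambda$.
- For $k<t$, the score of $Q_{i,k}$ is at least $h_i+k\lambda+(t-k)b_0x\ge h_j+(t+1)\lambda$.
- The score of $Q_0$ is $tb_0x\ge K+(t+1)\lambda\ge h_j+(t+1)\lambda$.

The number of components does not depend on $N$, so the posterior weight of $Q_{j,t}$ tends to one in probability.

*Step 4: The error.* Each component is a product over time. Its estimate of $U_t$ has norm at most $C'(\sqrt N+\|\mathbf y_t\|)$, with $C'$ independent of $N$. By Step 3 and uniform integrability,
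$$
\frac1N\mathbb E\big\|\mathcal E^{\mathtt A}(U_t|\mathscr Y_t)-m^\sigma_{\kappa_j}(\mathbf y_t)\big\|^2\to0 .
$$
The optimal filter is $m_p^\sigma(\mathbf y_t)$, and the times $t>t_0$ make up half of the horizon. Averaging over the codes, Lemma 7 thus gives $\liminf_N\mathbb E\,\mathsf E(\sigma)\ge c_0\eta/2$ for $\sigma\in\mathcal G$. By Fatou's lemma,
$$
\liminf_{N\to\infty}\mathbb E\int_1^2\mathsf E(\sigma)\,\mathrm d\sigma\ge\frac{c_0c_1}4\,\varepsilon .
$$
For large $N$, some realization of the codes satisfies (9) with $c=c_0c_1/8$. ∎

## V. Conclusion

Filters built from signal approximations converge uniformly in dimension and horizon exactly when the MMSE does not jump at the operating noise level. When it does jump, the size of the jump is the limiting worst case error. On average over noise levels, the sharp order of the root mean square error is $\sqrt\varepsilon$. No assumption on the dynamics is needed.

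Our bounds are mean square averages over coordinates and time, so they do not contain the pathwise statement of [1] for fixed $N$ and $T$. They pass from the signal to the state for identifiable componentwise sensors. Determining which nonlinear sensors that mix many state coordinates allow the same transfer remains open.

## Appendix: Proof of Corollary 1

For a probability measure $\pi$ on $\mathcal Z$, let $f_\pi$ be the density of one sensor's measurement when its state has law $\pi$. Let $x_\pi(y)$ be the corresponding posterior mean of the state. By Tweedie's formula, the posterior mean of the sensor's signal is $y+\sigma^2\nabla\log f_\pi(y)$. Define
$$
\Psi\triangleq\int\|x_\pi-x_{\pi'}\|^2f_\pi\,\mathrm dy,\qquad F\triangleq\sigma^4\int\|\nabla\log f_\pi-\nabla\log f_{\pi'}\|^2f_\pi\,\mathrm dy .
$$
These are functions of $(\sigma,\pi,\pi')$, which ranges over a compact space when measures carry the weak topology.

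For each $y$, the quantities $f_\pi(y)>0$, $\nabla f_\pi(y)$ and $x_\pi(y)$ are continuous in $(\sigma,\pi)$. Since $x_\pi$ is bounded, Scheffé's lemma shows that $\Psi$ is continuous. Fatou's lemma shows that $F$ is lower semicontinuous.

If $F=0$, then $f_\pi/f_{\pi'}$ is constant, so $f_\pi=f_{\pi'}$. Gaussian convolution is injective, so identifiability gives $\pi=\pi'$, and hence $\Psi=0$. Therefore $F$ is bounded below by a positive constant on the compact set $\{\Psi\ge\delta\}$. As $\Psi$ is bounded, there is a constant $K'_\delta$ such that, everywhere,
$$
\Psi\le\delta+K_\delta'F. \tag{19}
$$

Now fix $t$ and $g$. Let $\pi$ and $\pi'$ be the conditional laws of the $g$-th state component at time $t$, in the true and approximate models, given all measurements up to time $t$ except $\mathbf y_t^g$. Given those measurements, $\mathbf y_t^g$ has density $f_\pi$.

Since $\zeta_t^g$ and $W_t^g$ enter no other measurement, the two state estimates are $x_\pi(\mathbf y_t^g)$ and $x_{\pi'}(\mathbf y_t^g)$. Likewise, the two signal estimates are given by Tweedie's formula for $\pi$ and $\pi'$. Take expectations in (19), and average over $t$ and $g$. The average of $\mathbb E\Psi$ is the state error in the corollary, and the average of $\mathbb EF$ is $k\,\mathsf E(\sigma)$. The claim follows with $K_\delta=kK'_\delta$. ∎

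## References

[1] D. S. Kalogerias and A. P. Petropulu, "Asymptotically optimal discrete time nonlinear filters from stochastically convergent state process approximations," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] H. J. Kushner, "Numerical approximations to optimal nonlinear filters," in *The Oxford Handbook of Nonlinear Filtering*, Oxford Univ. Press, 2011.

[3] D. S. Kalogerias and A. P. Petropulu, "Grid based nonlinear filtering revisited: Recursive estimation & asymptotic optimality," arXiv:1604.02631, 2016.

[4] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[5] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," *Stochastic Process. Appl.*, vol. 119, 2009.

[6] F. González, Ö. D. Akyildiz, D. Crisan and J. Míguez, "An operator-theoretic analysis of nonlinear filtering under model misspecification," arXiv:2607.11378, 2026.

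[7] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?" *Ann. Appl. Probab.*, vol. 25, 2015.

[8] X. Cheng, D. Sanz-Alonso and N. Waniorek, "Time-uniform accuracy of ensemble Kalman filters with localization," arXiv:2609.23927, 2026.

[9] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] T. Weissman, "The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] J. M. C. Clark, D. L. Ocone and C. Coumarbatch, "Relative entropy and error bounds for filtering of Markov processes," *Math. Control Signals Systems*, vol. 12, 1999.

[13] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," *Electron. J. Probab.*, vol. 20, 2015.

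[14] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, 2009.

[15] J. Chen and Y. Wu, "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.

[16] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[18] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, vol. 174, 2019.

[19] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313, 2019.

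[20] M. Peleg, A. Sanderovich and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *Eur. Trans. Telecommun.*, vol. 18, 2007.

[21] N. Merhav, D. Guo and S. Shamai, "Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[22] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[23] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[24] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

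[25] S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn and P. Mohajerin Esfahani, "Wasserstein distributionally robust Kalman filtering," in *Advances in Neural Information Processing Systems*, vol. 31, 2018.
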